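# Optimal regimes for two active treatments from the outcomes of patients who take neither

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trial of two active treatments some patients take neither, and the usual instrumental variable assumptions do not identify the optimal regime among compliers. The existing sensitivity analysis for this problem gives these patients' outcomes zero weight. We ask whether those outcomes can replace the sensitivity parameters. We assume rank similarity and that, given covariates, the better treatment does not depend on the latent rank. Under a condition on the observed data, the optimal regime is then the sign of a difference between the midranges of two observable curves. No model relates either treatment to no treatment, and no covariate is excluded from any equation. When the two treatments differ by a covariate-dependent shift, the blip function is identified as well. Within a covariate stratum we derive finite-sample confidence sets, the minimax rate, and the canonical gradient. With equal compliance rates, the minimax rate moves from $n^{-1/2}$ to $n^{-1/4}$ and back as the imbalance between the arms grows.

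**Keywords:** canonical gradients, instrumental variables, minimax rates, principal stratification, rank similarity.

## 1. Introduction

An individualized treatment rule should reflect what the treatments do when they are taken. Under non-compliance, intention-to-treat and per-protocol comparisons can both favor the worse treatment. Instrumental variable (IV) methods address this for a binary treatment [7, 12]. With two active treatments and the option of taking neither, compliance has three levels while the instrument has two, and the effect among compliers is only bounded [5].

Pham, Lynch, McKay and Ertefaie [11] obtain the compliers' optimal regime as a function of sensitivity parameters, which describe how complier status depends on the outcome. Sharp sensitivity bounds and maximin rules for related principal strata appear in [4, 10]. The estimators of [11] use only the outcomes of patients who took their assigned treatment, about 40% of their trial. Yet the two groups of adherent patients differ exactly because the two groups of untreated patients differ. The latter difference is observed free of any treatment effect. Can it tell us which treatment is better?

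An answer needs a link between outcomes with and without treatment. We use the rank similarity assumption of Chernozhukov and Hansen [6], whose point identification results would require three instrument values here. Known ways around this order condition restrict the role of covariates [3, 8], use a continuous treatment [2, 15], or model every treatment effect parametrically [13, 14]. See [1] for recent work on several treatments with one instrument. We keep the treatment discrete, condition on all covariates, and leave the comparison with no treatment nonparametric.

In this paper, we (1) identify the optimal regime in closed form under an observable condition, and give a converse; (2) construct an estimator that attains the minimax rate without knowing the strength of identification; and (3) derive the canonical gradient of the blip and an efficient estimator.

Our starting identity is the moment condition of [6], differenced across arms. The closest use of it that we know is by Vuong and Xu [18], who recover the counterfactual map of a binary treatment by matching two observed curves. With three levels there are two unknown maps and only one equation. Our observation is that the extreme values of one curve do not depend on the map to no treatment, and that they suffice to compare the active treatments. Crossing points of distributions also play a role in [2, 15], where they concern a continuous treatment.

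## 2. Problem Setting

### 2.1. Notation

We observe independent copies of $(X,Z,A,Y)$. Here $X$ contains the baseline covariates, $Z\in\{-1,1\}$ is the assignment, and $A\in\{-1,0,1\}$ is the treatment taken, with $0$ meaning neither. Larger values of the integrable outcome $Y$ are better. The potential variables are $A(z)$ and $Y(a)$. We label the principal strata (PS) as in [11].

| | S1 | S2 | S3 | S4 (compliers) | S5 | S6 |
|---|---|---|---|---|---|---|
| $A(-1)$ | $-1$ | $1$ | $0$ | $-1$ | $-1$ | $0$ |
| $A(1)$ | $-1$ | $1$ | $0$ | $1$ | $0$ | $1$ |

The compliers' value function and blip function are
$$\mathcal V^c(\pi)=E\{Y(\pi(X))\mid S4\},\qquad \Delta(x)=E\{Y(1)-Y(-1)\mid X=x,S4\}.$$
Among all rules, $\mathcal V^c$ is maximized by $\pi_c^{opt}=\operatorname{sign}\Delta$, with ties broken arbitrarily. We usually fix $X=x$ and drop it from the notation.

A *time change* is an increasing bijection of $\mathbb R$. The *midrange* of a bounded function $G$ is $\operatorname{mid}G=(\sup G+\inf G)/2$.

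### 2.2. Identification assumptions

**Assumption 1** (IV). $A=A(Z)$ and $Y=Y(A)$. Given $X$, the assignment is independent of the potential variables, and $e_z=P(Z=z\mid X)>0$.

**Assumption 2** (Monotonicity). $A(1)\ge A(-1)$, so that only S1–S6 occur.

**Assumption 3** (Rank similarity). Given $X=x$, each $Y(a)$ has a continuous, strictly increasing distribution function on $\mathbb R$, with inverse $q_a$. The ranks $U_a=q_a^{-1}\{Y(a)\}$ have the same law given $(X,PS)$. Compliers occur with positive probability in every open interval of ranks.

**Assumption 4** (Ordered treatments).

- (4A) For each $x$, the function $q_1-q_{-1}$ is everywhere positive, everywhere negative, or identically zero.
- (4B) For each $x$, it is constant.

Assumptions 1 and 2 are made in [11]. Assumptions 3 and 4 replace the sensitivity model used there. They allow compliance to depend on the latent rank in a different, unknown way in each arm, and they leave $q_0$ unrestricted. Under (4A), $q_1-q_{-1}$ has the sign of $\Delta(x)$. Under the stronger (4B), it equals $\Delta(x)$.

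### 2.3. Preliminaries

Let $F_{a|z}(y)=P(A=a,Y\le y\mid Z=z,X=x)$. Assumptions 1 and 2 give
$$
\begin{aligned}
F_1(y)&:=F_{1|1}(y)-F_{1|-1}(y)=P\{S4\cup S6,\ Y(1)\le y\},\\
F_{-1}(y)&:=F_{-1|-1}(y)-F_{-1|1}(y)=P\{S4\cup S5,\ Y(-1)\le y\},\\
D(y)&:=F_{0|-1}(y)-F_{0|1}(y)=P\{S6,\ Y(0)\le y\}-P\{S5,\ Y(0)\le y\}.
\end{aligned}
$$
Put $p_a=F_a(\infty)$ and $\delta=p_1-p_{-1}$, and define
$$H_t(y)=F_1(y+t)-F_{-1}(y).$$
The curve $H_t$ compares the treated patients of the two arms, and $D$ compares the untreated patients. Both run from $0$ at $-\infty$ to $\delta$ at $+\infty$. The next lemma gives all the observable content of Assumptions 1–3.

**Lemma 2.1.** *Let $\varphi_1,\varphi_0$ be time changes. An observed law arises from a model satisfying Assumptions 1–3 with $q_a=\varphi_a\circ q_{-1}$ for $a=0,1$ if and only if both of the following hold.*

1. *The six $F_{a|z}$ are continuous, and $F_1\circ\varphi_1$ and $F_{-1}$ define nonnegative measures whose minimum charges every open interval.*
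2. *We have*
$$F_1\circ\varphi_1-F_{-1}=D\circ\varphi_0. \tag{1}$$

## 3. Methodology

The unknown $\varphi_0$ in (1) changes neither the supremum nor the infimum of the right side. This suggests the statistic
$$T(x,t)=\operatorname{mid}D-\operatorname{mid}H_t .$$
Its identifying power depends on the *overshoot*
$$g(x)=\sup D-\inf D-|\delta|\ \ge 0,$$
which measures how far $D$ leaves the interval between $0$ and $\delta$. Both $g$ and $\delta$ are determined by the untreated patients.

**Theorem 3.1.** *Suppose that Assumptions 1–3 and (4A) hold.*

*(a) If $T(x,0)\neq0$, then $\Delta(x)$ has the sign of $T(x,0)$.*

*(b) If $g(x)>0$ or $\delta(x)=0$, then $T(x,0)$ vanishes only when $\Delta(x)$ does. Hence the optimal regime is identified as*
$$\pi_c^{opt}(x)=\operatorname{sign}\{\operatorname{mid}D-\operatorname{mid}H_0\}. \tag{2}$$
*If (4B) also holds, then $\Delta(x)$ is the unique zero of $T(x,\cdot)$.*

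*(c) If $D$ is strictly monotone, then the optimal treatment at $x$ is identified if and only if $H_0(y)$ lies outside the open interval between $0$ and $\delta$ for some $y\in\mathbb R$.*

The rule (2) is invariant under increasing transformations of the outcome. It is unchanged even if untreated patients are measured on a different scale from treated patients.

The condition in (b) has a simple meaning in the sensitivity model of [11]. Suppose that S1 and S2 are absent, that (4B) holds, and that
$$\operatorname{logit}P(S4\mid X=x,Y=y,A=Z=z)=\mathcal G_z(y)=\alpha_z^0(x)+\alpha_z^Yy .$$
If $\mu_4$ is the sub-distribution of $Y(-1)$ among compliers, then
$$dH_\Delta(y)=\{e^{-\mathcal G_1(y+\Delta)}-e^{-\mathcal G_{-1}(y)}\}\,d\mu_4(y).$$
When $\alpha_1^Y\ne\alpha_{-1}^Y$, this changes sign exactly once, so $g>0$. Otherwise $D$ is zero or strictly monotone. Parts (b) and (c) therefore cover this whole model. Unequal outcome dependence in the two arms, which biases a per-protocol comparison, guarantees identification.

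### 3.1. Finite-sample guarantees and the minimax rate

Let $\hat F_{a|z}$ be any estimates, and let $\hat H_t$, $\hat D$ and $\hat T$ be the plug-in quantities. Set $\hat\pi(x)=1$ if $\hat T(x,0)\ge0$, and $\hat\pi(x)=-1$ otherwise. Write
$$\varepsilon(x)=\sum_{a,z}\sup_y|\hat F_{a|z}(y)-F_{a|z}(y)|,\qquad \rho(\varepsilon;g,d)=\varepsilon+\min\{g+d,\ \varepsilon/g\},$$
where $\varepsilon/g=\infty$ if $g=0$.

**Assumption 5.** For some $\kappa\in(0,1)$ and all $x$, we have $P(S4\mid X=x)\ge\kappa$, and $F_a$ has a density $f_a\ge\kappa\min(F_a,p_a-F_a)$ for $a=\pm1$.

The density condition holds, for example, for normal and logistic shapes with bounded scale.

**Theorem 3.2.** *Suppose that Assumptions 1–3 and (4B) hold.*

*(a) Consider a covariate stratum with $n$ patients per arm, and use empirical sub-distribution functions. Then*
$$\Big\{t:\ |\hat T(t)|\le6\sqrt{\log(12/\alpha)/(2n)}\Big\}$$
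*contains $\Delta$ with probability at least $1-\alpha$.*

*(b) Under Assumption 5 there is a constant $C=C(\kappa)$ such that, for every $t$,*
$$\min\{1,|t-\Delta|\}\le C\rho\big(|T(t)|;g,|\delta|\big). \tag{3}$$
*If also $|\Delta(\cdot)|\le B$ with $B\ge1$, then for arbitrary covariates and any fixed estimates,*
$$\mathcal V^c(\pi_c^{opt})-\mathcal V^c(\hat\pi)\le CB\,E\big[\rho\{\varepsilon(X);g(X),|\delta(X)|\}\mid S4\big].$$

Part (a) does not require point identification. We next show that the unusual form of $\rho$ cannot be improved.

Consider again one stratum with $n$ patients per arm, and let $\tilde\Delta$ minimize $|\hat T(t)|$. Let $\mathcal P(g,d)$ contain the laws that satisfy Assumptions 1–3, (4B) and 5, with $|\delta|=d$ and overshoot in $[g/2,2g]$.

**Theorem 3.3.** *Fix $\kappa\le1/5$. Uniformly over $n\ge1$ and $g,d\in[0,1/100]$,*
$$\inf_{\hat\Delta}\ \sup_{\mathcal P(g,d)}E\min\{1,|\hat\Delta-\Delta|\}\ \asymp\ \frac1{\sqrt n}+\min\Big\{g+d,\ \frac1{g\sqrt n}\Big\}.$$
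*The same rate holds for choosing a treatment when a wrong choice costs $\min\{1,|\Delta|\}$. The rates are attained by $\tilde\Delta$ and $\hat\pi$, which use none of $g$, $d$ and $\kappa$.*

Take equal compliance rates, so that $d=0$. The rate is $n^{-1/2}$ when the untreated groups match ($g=0$), and again when they differ by a fixed amount. It is slowest, at $n^{-1/4}$, when $g\asymp n^{-1/4}$. Such an imbalance is too large to ignore and too small to correct accurately.

### 3.2. The canonical gradient

We now consider $n$ independent observations from one stratum with $g>0$. Every turning point of $D$ then carries information about $\Delta$.

**Assumption 6.** The $F_{a|z}$ have continuous densities, and $f_{\pm1}$ are positive and continuously differentiable. For some $m\ge1$ and all $t$ near $\Delta$, the derivative $H_t'$ has exactly $m$ zeros. At $t=\Delta$ these zeros $y_1<\dots<y_m$ are simple. The derivative $D'$ also has exactly $m$ zeros.

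Let $u_j=q_{-1}^{-1}(y_j)$ and $\lambda_j=f_{-1}(y_j)=f_1(y_j+\Delta)$. Set $u_0=0$, $u_{m+1}=1$ and $\lambda_0=\lambda_{m+1}=0$. Let $\ell$ interpolate the points $(u_j,\lambda_j)$ linearly, with slope $s_j$ on $(u_j,u_{j+1})$. Define
$$J=\int_0^1\ell'(u)^2du=\sum_{j=0}^m\frac{(\lambda_{j+1}-\lambda_j)^2}{u_{j+1}-u_j},\qquad c_j=\frac{s_{j-1}-s_j}{J}.$$

Treat $m$ as known. For a curve $G$, locate its turning points by maximizing
$$\sum_{j=0}^m|G(r_{j+1})-G(r_j)|\quad\text{over}\quad-\infty=r_0\le r_1\le\dots\le r_m\le r_{m+1}=\infty. \tag{4}$$
Let $(\hat y_j)$ and $(\hat v_j)$ be maximizers for $\hat H_{\tilde\Delta}$ and $\hat D$. Compute $\hat c_j$ from
$$\hat u_j=\hat F_{1|1}(\hat y_j+\tilde\Delta)+\hat F_{0|1}(\hat v_j)+\hat F_{-1|1}(\hat y_j),\qquad \hat\lambda_j=n^{1/4}\{\hat F_{-1}(\hat y_j+n^{-1/4})-\hat F_{-1}(\hat y_j)\}.$$
Our estimator is
$$\hat\Delta_{\rm eff}=\tilde\Delta-\sum_{j=1}^m\hat c_j\{\hat H_{\tilde\Delta}(\hat y_j)-\hat D(\hat v_j)\}.$$

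**Theorem 3.4.** *Consider the model defined by Assumptions 1–3 and (4B), at a law with $g>0$ that satisfies Assumptions 5 and 6. Then $\Delta$ is pathwise differentiable, with canonical gradient*
$$\xi=-\frac{Z\,\ell'(U)}{e_ZJ},\qquad U=q_A^{-1}(Y).$$
*Moreover, $\hat\Delta_{\rm eff}-\Delta=P_n\xi+o_p(n^{-1/2})$, where $P_n$ is the sample average. Thus $\hat\Delta_{\rm eff}$ is regular, with asymptotic variance $1/(e_1e_{-1}J)$, and no regular estimator has a smaller one.*

Although (1) is a continuum of restrictions, the unknown $q_0$ absorbs all but $m$ of them. For $m=1$ the bound is $u_1(1-u_1)/(e_1e_{-1}\lambda_1^2)$. This has the form of the variance of a difference of two sample quantiles.

## 4. Illustration

The following population calculation uses the adherence rates of 44% and 39% reported in [11]. Let $U$ be uniform on $(0,1)$, and set
$$Y(-1)=\operatorname{logit}U,\qquad Y(1)=Y(-1)+0.25,\qquad Y(0)=\tfrac12\operatorname{logit}U.$$
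Given $U=u$, a patient adheres to treatment $1$ with probability $0.74-0.6u$. Independently, the patient adheres to treatment $-1$ with probability $0.39$. Patients who do not adhere are untreated.

Treatment $1$ is better for everyone. However, since $\int_0^1u\operatorname{logit}u\,du=1/2$, the per-protocol contrast is $0.25-0.3/0.44\approx-0.43$. The intention-to-treat effect is $0.11-0.15=-0.04$. Both favor the wrong treatment.

The untreated patients give $D\{q_0(u)\}=0.35u-0.3u^2$. Its maximum is about $0.102$, at $u_1=7/12$, and exceeds $\delta=0.05$. By Theorem 3.1, the rule (2) selects treatment $1$ and the zero of $T$ is $0.25$. With equal allocation, the asymptotic standard error in Theorem 3.4 is about $10.4/\sqrt n$.

## 5. Discussion

Assumptions 3 and 4 are substantive, but departures from rank similarity can be summarized by one number. Let $D^*$ be the curve $D$ with $Y(-1)$ in place of $Y(0)$. Without Assumption 3,
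$$H_0(y)-D^*(y)=P\{S4\cup S6,\ Y(1)\le y\}-P\{S4\cup S6,\ Y(-1)\le y\}.$$
Suppose that the two treatments are stochastically ordered in the same direction within S4 and S6. Then (2) remains optimal wherever $|T(x,0)|>|\operatorname{mid}D-\operatorname{mid}D^*|$.

Our results have three limits. First, they need a continuous outcome, so they do not cover the binary endpoint analyzed in [11]. Second, when $g=0$, $\delta\ne0$ and $D$ is not strictly monotone, the midrange may not use all the information in Lemma 2.1. Third, the minimax and efficiency results concern a fixed covariate stratum. For continuous covariates we have proved only identification and the regret bound.

---

# SUPPLEMENTARY MATERIAL

Throughout, *relabeling* means reversing the signs of $Z$ and $A$. It exchanges $F_1$ with $F_{-1}$, reverses the signs of $D$, $\delta$ and $\Delta$, and preserves all the assumptions.

## 6. Proofs of Lemma 2.1 and Theorem 3.1

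### 6.1. Proof of Lemma 2.1

Let $\varphi_{-1}$ be the identity, and identify distribution functions with measures.

*Necessity.* By rank similarity, the variables $\varphi_a^{-1}\{Y(a)\}=q_{-1}(U_a)$ have a common nonatomic sub-distribution $\mu_k$ on stratum S$k$. Therefore
$$F_1\circ\varphi_1=\mu_4+\mu_6,\qquad F_{-1}=\mu_4+\mu_5,\qquad D\circ\varphi_0=\mu_6-\mu_5 .$$
Since $\mu_4$ charges every open interval, both conditions follow.

*Sufficiency.* Put $G_{a|z}=F_{a|z}\circ\varphi_a$, and $\nu_a=F_a\circ\varphi_a$ for $a=\pm1$. Equation (1) says that $\nu_1-\nu_{-1}=G_{0|-1}-G_{0|1}$. Give a variable $V$ the following sub-distributions on the six strata:
$$
\begin{aligned}
\mu_1&=G_{-1|1}, & \mu_2&=G_{1|-1}, & \mu_3&=G_{0|1}\wedge G_{0|-1},\\
\mu_4&=\nu_1\wedge\nu_{-1}, & \mu_5&=(\nu_{-1}-\nu_1)^+, & \mu_6&=(\nu_1-\nu_{-1})^+ .
\end{aligned}
$$
Set $Y(a)=\varphi_a(V)$ and draw $Z$ independently.

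In arm $1$ we have $\mu_2+\mu_4+\mu_6=G_{1|1}$, $\mu_3+\mu_5=G_{0|1}$ and $\mu_1=G_{-1|1}$. Arm $-1$ is symmetric. Thus the total mass is one and the observed law is reproduced. The law of $V$ is nonatomic, $\mu_4$ has full support, and the three ranks coincide. Hence Assumption 3 holds. ∎

### 6.2. Proof of Theorem 3.1

We first record a comparison. Let $G<\bar G$ be continuous functions on $\mathbb R$, both with limits $0$ and $\delta$. Then $\operatorname{mid}G\le\operatorname{mid}\bar G$. *The inequality is strict if $\delta=0$ or if either function has positive overshoot.*

To see this, suppose that the midranges are equal. Then the suprema are equal, and so are the infima. If the common supremum exceeded $\max(0,\delta)$, then $G$ would attain it at a finite point, where $\bar G$ is larger. This is impossible. Likewise, the common infimum cannot lie below $\min(0,\delta)$. So both overshoots vanish. If also $\delta=0$, then $G=\bar G=0$, a contradiction.

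**Parts (a) and (b).** By (1),
$$H_0(y)=D\{\varphi_0(y)\}-[F_1\{\varphi_1(y)\}-F_1(y)]. \tag{5}$$
The function $F_1$ is strictly increasing, so under (4A) the bracket has the sign of $\Delta$ for every $y$. Also, $D\circ\varphi_0$ has the same midrange and overshoot as $D$. The comparison now gives (a) and (2).

Under (4B), $H_\Delta=D\circ\varphi_0$, so $T(\Delta)=0$. Since $H_t(y)$ is strictly increasing in $t$, the comparison shows that this zero is unique when $g>0$ or $\delta=0$.

**Part (c).** By relabeling, take $D$ strictly increasing, so that $0<D<\delta$. If $H_0(y)\le0$ for some $y$, then (5) forces $\Delta>0$. If $H_0(y)\ge\delta$, it forces $\Delta<0$.

Suppose instead that $0<H_0<\delta$. Write $p=p_{-1}$ and $h=H_0\circ F_{-1}^{-1}$. For $r\in(0,p)$ define
$$k^+(r)=\delta-\Big\{\delta-\sup_{(0,r]}h\Big\}\Big(1-\frac rp\Big),\qquad k^-(r)=\frac rp\,\inf_{[r,p)}h .$$
Both functions increase strictly and continuously from $0$ to $\delta$, and $k^-<h<k^+$. For $k=k^\pm$ and $r=F_{-1}(y)$, set
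$$\varphi_1(y)=F_1^{-1}\{r+k(r)\},\qquad\varphi_0(y)=D^{-1}\{k(r)\}.$$
These are time changes that satisfy (1). The measure $F_1\circ\varphi_1$ dominates $F_{-1}$, so Lemma 2.1 applies.

Since $F_1(y)=r+h(r)$, the choice $k^+$ gives $\varphi_1(y)>y$ for all $y$, and $k^-$ gives $\varphi_1(y)<y$ for all $y$. The two resulting models satisfy (4A) and have the same observed law, but their optimal treatments are opposite. ∎

## 7. Proofs of Theorems 3.2 and 3.3

### 7.1. Proof of Theorem 3.2

The midrange is 1-Lipschitz in the uniform norm, so
$$\sup_t|\hat T(t)-T(t)|\le\varepsilon. \tag{6}$$

**Part (a).** Apply the inequality of [9] to the variable that equals $Y$ when $A=a$ and $+\infty$ otherwise. This gives
$$P\Big(\sup_y|\hat F_{a|z}(y)-F_{a|z}(y)|>r\Big)\le2e^{-2nr^2}. \tag{7}$$
Since $T(\Delta)=0$, a union bound over the six functions proves (a).

**Part (b).** Shift $Y(1)$ so that $\Delta=0$, and put $\tau=|T(t)|$. The functions $M(s)=\sup H_s$ and $N(s)=\inf H_s$ are nondecreasing, with $M(0)=\sup D$ and $N(0)=\inf D$. Hence
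$$|M(t)-M(0)|+|N(t)-N(0)|=2\tau. \tag{8}$$
We prove two bounds, which together give (3).

*First bound: $\min(1,|t|)\le C(\tau+g+|\delta|)$.* Let $F_1(y^\circ)=p_1/2$. Integrating the differential inequality in Assumption 5 gives
$$|H_t(y^\circ)-H_0(y^\circ)|=|F_1(y^\circ+t)-F_1(y^\circ)|\ge\tfrac12\kappa(1-e^{-\kappa|t|}).$$
By (8), both $H_t(y^\circ)$ and $H_0(y^\circ)$ lie in $[\inf D-2\tau,\ \sup D+2\tau]$. This interval has length $g+|\delta|+4\tau$, which proves the bound.

*Second bound: $\min(1,|t|)\le C\tau/g$ when $g>0$.* We may assume that $\tau\le\kappa g/8$, since otherwise the bound is trivial. By relabeling, we may assume that $\sup D\ge\max(0,\delta)+g/2$. Note that $g\le P(S5\cup S6)\le1$ and $\sup D\le P(S6)\le p_1-\kappa$. For every $s$ between $0$ and $t$, (8) therefore gives
$$\max(0,\delta)+g/4\le M(s)\le p_1-\kappa/2 .$$
In particular, $M(s)$ is attained at a finite $y$. Put $a=F_1(y+s)$ and $b=F_{-1}(y)$. From $a-b=M(s)$ we obtain
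$$a\ge g/4,\qquad p_{-1}-b\ge g/4,\qquad(p_1-a)+b\ge\kappa/2 .$$
Thus at least one of $\min(a,p_1-a)$ and $\min(b,p_{-1}-b)$ is at least $\kappa g/4$.

For $\eta>0$, evaluating $H_{s+\eta}$ at $y$ and at $y-\eta$ gives
$$M(s+\eta)-M(s)\ge\max\{F_1(y+s+\eta)-a,\ \ b-F_{-1}(y-\eta)\}.$$
By Assumption 5, the lower right derivative of $M$ at $s$ is at least $\kappa^2g/4$. As $M$ is monotone, $2\tau\ge\kappa^2g|t|/4$. This proves (3).

*Regret.* Return to the original scale. Since $T(x,0)\Delta(x)\ge0$, inequality (6) shows that $\hat\pi$ can err only where $|T(x,0)|\le\varepsilon(x)$. The regret equals $E[|\Delta(X)|\,I\{\hat\pi(X)\ne\pi_c^{opt}(X)\}\mid S4]$. Applying (3) at $t=0$ completes the proof. ∎

### 7.2. Proof of Theorem 3.3

**Upper bound.** By (6), $|T(\tilde\Delta)|\le2\varepsilon$. By (7), $E\varepsilon\le Cn^{-1/2}$. Now use (3) and the concavity of $\rho$ in its first argument. The same reasoning applies to $\hat\pi$.

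**Lower bound.** If two sample distributions have Kullback–Leibler divergence at most $K_0$, then every test errs with probability at least $e^{-K_0}/4$ under one of them [16, Theorem 2.2]. It therefore suffices to find, for each of the two terms $h$ in the rate, laws in $\mathcal P(g,d)$ with blips $0$ and $h$ and bounded divergence. Subtracting $h/2$ from $Y(1)$ in both laws makes the blips $\mp h/2$, which covers the treatment choice problem.

Let $L$ be the logistic distribution function. Let $K$ interpolate linearly the points
$$(0,0),\qquad(4g,-g/2),\qquad(1-4g,\ d+g/2),\qquad(1,d).$$
Set
$$F_{1|1}=L/4+K\circ L,\qquad F_{-1|-1}=L/4,\qquad F_{0|1}=(3/4-d)L,\qquad F_{1|-1}=F_{-1|1}=0.$$
With $s=L(y)$, we have $H_h(y-h)=K(s)+R_h(s)$, where
$$R_h(s)=\tfrac14\big[s-L\{L^{-1}(s)-h\}\big].$$
Let $0\le h\le g+d$. Because $|(\log L')'|\le1$, we have $|R_h'|\le(e^h-1)/4\le h/2$. Also $R_h\ge0$ and $R_h(0)=R_h(1)=0$.

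Suppose that $g>0$. The outer slopes of $K$ are $-1/8$, and its middle slope is at least $g+d$. So $K+R_h$ is strictly monotone on the same three pieces as $K$, in the same directions. Its two turning values exceed those of $K$ by amounts in $[0,2gh]$. Let $K_h^*$ be piecewise linear, equal to $0$ at $0$, to these two turning values at $1/3$ and $2/3$, and to $d$ at $1$. If $g=0$, let $K_h^*(s)=ds$. In both cases, complete the observed law $P_h$ by
$$F_{0|-1}=F_{0|1}+K_h^*\circ L .$$

Under $P_h$, the curves $H_h$ and $D$ either both vanish, or are piecewise strictly monotone with the same limits and successive turning values. Matching the pieces gives a time change between them. By Lemma 2.1, $P_h$ arises from a model with (4B) and blip $h$.

The overshoot of this model lies in $[g/2,2g]$. Its complier share is $1/4$ minus the negative variation of $H_h$, which is at least $1/4-2g\ge1/5$. As functions of $s$, both $F_1$ and $F_{-1}$ have slopes in $[1/8,0.28]$. Together with $L'\ge\min(L,1-L)/2$, this verifies Assumption 5. Hence $P_h\in\mathcal P(g,d)$.

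The laws $P_h$ and $P_0$ differ only in $F_{0|-1}$. In the coordinate $s$, the two densities are at least $1/2$ and differ by at most $6gh$. Bounding the divergence by the chi-squared distance gives at most $72ng^2h^2$ for the whole sample. We may thus take $h=\min\{g+d,\ 1/(g\sqrt n)\}$.

For the remaining term, take $h=n^{-1/2}$ and replace $F_{-1|-1}(y)$ in $P_0$ by $L(y+h)/4$. This shifts $Y(-1)$ by $-h$, so the new law lies in $\mathcal P(g,d)$ and has blip $h$. Since $|(\log L')''|\le1/2$, the sample divergence is at most $nh^2=1$. ∎

## 8. Proof of Theorem 3.4

Rank similarity implies that $U$ is uniform in each arm. By (1), the turning points of $D$ are $v_j=q_0(u_j)$, and $D(v_j)=H_\Delta(y_j)$. By Assumption 6, these are the only zeros of $D'$. Summation by parts gives
$$\sum_jc_j\lambda_j=1,\qquad\sum_jc_j\{I(U\le u_j)-u_j\}=\ell'(U)/J\quad\text{a.s.} \tag{9}$$

### 8.1. An expansion

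Consider perturbed functions $F^n_{a|z}=F_{a|z}+E^n_{a|z}$ and a sequence $\epsilon_n\to0$. Suppose that $\sup|E^n_{a|z}|=O(\epsilon_n)$, and that $E^n_{a|z}(r_n)-E^n_{a|z}(r)=o(\epsilon_n)$ whenever $r_n\to r\in\mathbb R$. Let $t_n=\Delta+O(\epsilon_n)$, and let $(y_j^n)$ and $(v_j^n)$ maximize (4) for $H^n_{t_n}$ and $D^n$. We claim that
$$H^n_{t_n}(y^n_j)-D^n(v^n_j)=\lambda_j(t_n-\Delta)+\sum_{a,z}zE^n_{a|z}\{q_a(u_j)\}+o(\epsilon_n). \tag{10}$$

For $H_\Delta$, the criterion (4) is continuous on a compact set of extended real tuples. It reaches the total variation of $H_\Delta$ only at $(y_j)$. Since $H^n_{t_n}\to H_\Delta$ uniformly, it follows that $y^n_j\to y_j$.

Near $(y_j)$ and for large $n$, the criterion for $H^n_{t_n}$ equals a constant plus $2\sum_j\sigma_jH^n_{t_n}(r_j)$. Here $\sigma_j=1$ at a peak and $\sigma_j=-1$ at a trough. By continuity of $f_1$ and the hypothesis on $E^n$, the difference $H^n_{t_n}-H_\Delta$ changes by $o(\epsilon_n)$ between $y_j$ and $y_j^n$. Optimality of $(y_j^n)$ therefore gives
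$$\sum_j\sigma_j\{H_\Delta(y_j)-H_\Delta(y^n_j)\}\le o(\epsilon_n).$$
Every summand is nonnegative, so each is $o(\epsilon_n)$. Hence $H^n_{t_n}(y^n_j)=H^n_{t_n}(y_j)+o(\epsilon_n)$. The same argument gives $D^n(v^n_j)=D^n(v_j)+o(\epsilon_n)$. Expanding in $t_n$ and using $H_\Delta(y_j)=D(v_j)$ proves (10). The argument is unchanged if all limits are in probability.

### 8.2. Asymptotic linearity

By Donsker's theorem, the empirical functions satisfy these hypotheses in probability, with $\epsilon_n=n^{-1/2}$. By (3) and (6), $\tilde\Delta-\Delta=O_p(n^{-1/2})$. Consistency of $\hat y_j$ and $\hat v_j$ then gives consistency of $\hat u_j$, $\hat\lambda_j$ and $\hat c_j$.

The sum $\sum_aE^n_{a|z}\{q_a(u)\}$ is the empirical distribution function of $U$ in arm $z$, evaluated at $u$, minus $u$. Combining (9) and (10) yields $\hat\Delta_{\rm eff}-\Delta=P_n\xi+o_p(n^{-1/2})$. Finally,
$$E\xi^2=(e_1^{-1}+e_{-1}^{-1})/J=1/(e_1e_{-1}J).$$

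### 8.3. The function $\xi$ is a gradient

Let $P_\epsilon$ be a path in the model that is differentiable in quadratic mean, with score $S$ and blip $\Delta_\epsilon$. Uniformly in $y$,
$$F^\epsilon_{a|z}(y)-F_{a|z}(y)=\epsilon\,E\big[I(A=a,Y\le y)\{S-E(S\mid Z)\}\mid Z=z\big]+o(\epsilon).$$
The leading term is continuous in $y$. By (6), $|T(\Delta_\epsilon)|=O(\epsilon)$, so (3) gives $\Delta_\epsilon-\Delta=O(\epsilon)$.

The curve $H^\epsilon_{\Delta_\epsilon}$ is a time change of $D^\epsilon$. We can therefore choose maximizers of (4) for which the left side of (10) vanishes. Multiplying by $c_j$, summing, and using (9) gives
$$\Delta_\epsilon-\Delta=\epsilon E(\xi S)+o(\epsilon).$$
Regularity of $\hat\Delta_{\rm eff}$ follows from Le Cam's third lemma [17, Chapter 6].

### 8.4. The gradient is canonical

We construct paths in the model whose scores approach a multiple of $\xi$.

By Assumption 6 and the implicit function theorem, the zeros $y_j(t)$ of $H_t'$ are simple and continuously differentiable for $t$ near $\Delta$. Put
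$$b_j(t)=H_t\{y_j(t)\}-D(v_j),\qquad b_0=b_{m+1}=0.$$
Then $b_j(\Delta)=0$ and $b_j'(\Delta)=\lambda_j$. Choose continuous probability densities $\chi_j$ with compact support in $(u_j,u_{j+1})$, and define
$$k_t=\sum_{j=0}^m\{b_{j+1}(t)-b_j(t)\}\chi_j,\qquad\frac{dP_t}{dP}=1-Ze_{-Z}\,k_t(U).$$
Since $\int_0^1k_t=0$ and $U$ is uniform in each arm, $P_t$ is a probability law for $t$ near $\Delta$. Mark its curves by a superscript $t$.

*The turning points do not move.* The derivatives of $H^t_t$ and $D^t$ differ from $H_t'$ and $D'$ by $O(|t-\Delta|)$. They do so only on fixed compact sets where $H_t'$ and $D'$ are bounded away from zero. So $H_t^t$ and $D^t$ are piecewise strictly monotone, with turning points $y_j(t)$ and $v_j$. For the same reason, the densities of $F^t_{\pm1}$ remain positive.

*The turning values agree.* Because $k_t$ vanishes near each $u_j$,
$$H^t_t\{y_j(t)\}-D^t(v_j)=b_j(t)-(e_{-1}+e_1)\int_0^{u_j}k_t=0 .$$
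The limits of the two curves also agree, so $H_t^t$ is a time change of $D^t$. By Lemma 2.1, $P_t$ belongs to the model and has blip $t$.

The score of this path at $t=\Delta$ is
$$-Ze_{-Z}\sum_{j=0}^m(\lambda_{j+1}-\lambda_j)\chi_j(U).$$
Let each $\chi_j$ tend in $L_2$ to the uniform density on $(u_j,u_{j+1})$. The scores then tend in $L_2$ to $-Ze_{-Z}\ell'(U)=e_1e_{-1}J\,\xi$. Thus $\xi$ lies in the closed span of the scores and is the canonical gradient.

The Fisher informations of these paths tend to $e_1e_{-1}J$. Along each path, the convolution theorem [17, Chapter 8] bounds the asymptotic variance of a regular estimator below by the inverse information. Passing to the limit gives the bound $1/(e_1e_{-1}J)$. ∎
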